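# A Short Convergence Proof for Explicit Smooth SQP, with a Corrected Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The explicit smooth SQP method of Jiang and Ralph treats mathematical programs with nonlinear complementarity constraints. We give a short, self-contained convergence analysis in their setting: continuously differentiable data, a $P_0$ lower-level function, their class of smoothing functions, and bounded, uniformly positive definite Hessian approximations. One identity for the quadratic subproblem, evaluated at two vectors, gives both descent and a bound on the multipliers. The two parts of their theorem that assume an eventually constant penalty parameter are proved unchanged. The third part derives that assumption from bounded iterates and a constraint qualification, and we show by example that it is false as stated. We prove it with the constraint qualification imposed at the limiting value of the smoothing parameter. This covers every run for which the original hypotheses and conclusion hold. The original hypotheses suffice if the upper-level constraints do not involve the lower-level variable, or if one line of the algorithm is changed.

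**Key Words.** Complementarity constraints, sequential quadratic programming, smoothing, exact penalty, Slater condition, global convergence.

**AMS Subject Classifications.** 90C30, 90C33, 90C55.

## 1 Introduction

Mathematical programs with equilibrium constraints (MPEC) arise when some variables of an optimization problem must solve a lower-level equilibrium problem; see [7]. We consider

$$
\min_{x,y}\ f(x,y)\quad\text{subject to}\quad g(x,y)\ge 0,\qquad 0\le F(x,y)\perp y\ge 0, \tag{1}
$$

where $f$, $g$ and $F$ are continuously differentiable on $\Re^{n+m}$, with values in $\Re$, $\Re^l$ and $\Re^m$.

The explicit smooth SQP method of Jiang and Ralph [6] replaces complementarity by smooth equations depending on a parameter $\mu>0$. It takes sequential quadratic programming (SQP) steps, controlled by an $\ell_1$ penalty function, and reduces $\mu$ whenever the search direction is short. It builds on the smoothing methods of [2, 3]. The main result of [6], Theorem 6.4, has three parts:

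1. If the penalty parameter is eventually constant and the iterates have an accumulation point, then $\mu$ tends to zero.
2. If the penalty parameter is eventually constant, then the iterates at which $\mu$ is reduced accumulate only at generalized stationary points.
3. Bounded iterates and a generalized constraint qualification make the penalty parameter eventually constant.

The proof in [6] rests on an appendix on smooth SQP. The first part uses a case analysis of directional derivatives of the penalty function, a limiting quadratic program (QP), and a semicontinuity lemma for difference quotients. The third part successively bounds scaled multipliers, bounds the QP solutions, shows that the scaled multipliers vanish, and eliminates the artificial variables. It invokes the theorems of Lyusternik–Graves and Gauvin [4].

The closest later analysis we know is that of Xu, Ye and Zhang [11], for an $\ell_\infty$ variant applied to more general nonsmooth programs. It also computes directional derivatives, and it approaches the penalty bound through an error bound proved by Ekeland's principle. Mordukhovich, Song, Zeng and Zhang [8] analyze a related $\ell_1$ method, which has a different penalty rule and no smoothing parameter.

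Our proof uses one consequence of the Karush–Kuhn–Tucker (KKT) conditions of the QP, namely identity (8) below, which contains a free vector $z$. Taking $z=0$ gives descent. Taking $z$ strictly feasible for the linearized constraints bounds the direction and the multipliers together, independently of the penalty parameter. No directional derivatives, limiting QPs, scaled multipliers or stability theorems are needed. Beyond calculus and linear algebra, we use only the fact that the KKT conditions characterize the solutions of a convex QP.

The underlying devices are classical. Descent for the $\ell_1$ penalty function goes back to Han [5], and deriving it from convexity of the linearized model is standard [1, 8]. Bounding multipliers with a Slater point is familiar from convex duality, see for example [9], and Solodov [10] uses a Slater condition to control penalty parameters in SQP. From [6] we keep the perturbation of the strictly feasible vector, now given by a formula, and the passage to the limit in the second part. What we add is the shorter route through these ideas and a correction.

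The correction concerns the third part. **We do not prove Theorem 6.4(iii) of [6] as printed, because it is false.** Its constraint qualification refers to the unsmoothed equations, whereas $\mu$ can stall at a positive value. We impose the qualification at the limit of the smoothing parameters, which is the printed hypothesis whenever that limit is zero. Under the printed hypotheses, the printed conclusion holds exactly when the limit is zero.

Section 2 collects the facts on smoothing and stationarity. Section 3 gives the algorithm and the convergence proof. Section 4 contains the counterexample and settles what follows from the printed hypotheses.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is a vector of ones, and $a^-=\max\{-a,0\}$ componentwise. For a locally Lipschitz map $H$, the Clarke generalized Jacobian $\partial H(u)$ is the convex hull of all limits of Jacobians $H'(u^j)$ at points of differentiability $u^j\to u$.

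## 2 Preliminaries on Smoothing and Stationarity

Let $\psi:\Re^3\to\Re$ and $\phi(a,b)=\psi(a,b,0)$. We make the following standing assumptions, taken from [6].

**(A1)** $\psi$ is locally Lipschitz and directionally differentiable, and it is continuously differentiable on $\{(a,b,c):c\ne0\}$.

**(A2)** $\phi(a,b)=0$ exactly when $0\le a\perp b\ge0$.

**(A3)** The projection of $\partial\psi(a,b,0)$ onto the first two coordinates is $\partial\phi(a,b)$.

**(A4)** If $\phi(a,b)=0$ and $(p,q,r)\in\partial\psi(a,b,0)$, then $pq\ge0$ and $(p,q)\neq0$. Moreover, $p=0$ if $a>0$, and $q=0$ if $b>0$.

**(A5)** If $c\ne0$ and $\nabla\psi(a,b,c)=(p,q,r)$, then $pq>0$.

We also assume throughout that $F$ is a $P_0$-function in $y$. This means that for all $x$ and $y\ne\bar y$, some index $i$ satisfies $y_i\ne\bar y_i$ and $(y_i-\bar y_i)(F_i(x,y)-F_i(x,\bar y))\ge0$.

Write $u=(x,y,w)\in\Re^{n+2m}$, regard $f$ and $g$ as functions of $u$, and put

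$$
H_\mu(u)=\bigl(F(x,y)-w,\ \psi(y_1,w_1,\mu),\dots,\psi(y_m,w_m,\mu)\bigr).
$$

By (A2), problem (1) is equivalent to

$$
\min_u\ f(u)\quad\text{subject to}\quad g(u)\ge0,\qquad H_0(u)=0. \tag{2}
$$

**Definition 2.1** *A point $u^*$ is a generalized stationary point of (2) if there are $\lambda\in\Re^l$, $\nu\in\Re^{2m}$ and $V\in\partial H_0(u^*)$ with*

$$
\nabla f(u^*)-g'(u^*)^T\lambda+V^T\nu=0,\qquad 0\le g(u^*)\perp\lambda\ge0,\qquad H_0(u^*)=0. \tag{3}
$$

Where $H_0$ is continuously differentiable, (3) is the classical KKT system of (2).

For $\mu>0$, the Jacobian $H_\mu'(u)$ has the form

$$
\begin{pmatrix}F'_x&F'_y&-I\\ 0&\operatorname{diag}(p_i)&\operatorname{diag}(q_i)\end{pmatrix}, \tag{4}
$$

where $p_i,q_i$ are the first two components of $\nabla\psi(y_i,w_i,\mu)$. The set $\partial H_0(u)$ consists of all matrices (4) with $(p_i,q_i)\in\partial\phi(y_i,w_i)$ for every $i$. Indeed, the pairs $(y_i,w_i)$ vary independently, and the convex hull of a product of sets is the product of their convex hulls.

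**Lemma 2.2** *If $u^k\to u^*$ and $0<\mu_k\to\mu_*\ge0$, then $H_{\mu_k}(u^k)\to H_{\mu_*}(u^*)$, and a subsequence of $\{H'_{\mu_k}(u^k)\}$ converges to an element of $\partial H_{\mu_*}(u^*)$.*

**Proof.** The first claim follows from continuity, as does the second when $\mu_*>0$. Let $\mu_*=0$. The gradients $\nabla\psi(y_i^k,w_i^k,\mu_k)$ are bounded by (A1), and their accumulation points lie in $\partial\psi(y_i^*,w_i^*,0)$ by definition. Now apply (A3) and the description of $\partial H_0$. ∎

A feasible point $(x^*,y^*)$ of (1) is *primal stationary* if $\nabla f(x^*,y^*)^Tv\ge0$ for every $v$ in the tangent cone of the feasible set at that point. It is *piecewise stationary* if it is a classical KKT point of each branch program

$$
\min f\quad\text{subject to}\quad g\ge0,\qquad F_i=0\le y_i\ \ (i\in J),\qquad F_i\ge0=y_i\ \ (i\notin J)
$$

for which it is feasible. It is *lower-level nondegenerate* if $y_i^*\ne F_i(x^*,y^*)$ for all $i$. In that case the only such branch is given by $J=\{i:y_i^*>0\}$.

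**Proposition 2.3** *Let $u^*$ be a generalized stationary point of (2), with $(x^*,y^*)$ lower-level nondegenerate. Then $(x^*,y^*)$ is a classical KKT point of its branch program, and is piecewise and primal stationary for (1).*

**Proof.** Write $V$ in (3) in the form (4), and set $\eta_i=-\nu_i$ and $\pi_i=-p_i\nu_{m+i}$ for $1\le i\le m$. The first equation of (3) says that

$$
L=f-\lambda^Tg-\eta^TF-\pi^Ty
$$

has zero gradient at $(x^*,y^*)$, and that $\eta_i=-q_i\nu_{m+i}$. By (A3) and (A4), $\pi_i=0$ for $i\in J$ and $\eta_i=0$ for $i\notin J$. Together with the rest of (3), these are the KKT conditions of the branch.

At nearby feasible points of (1), complementarity forces $F_i=0$ for $i\in J$ and $y_i=0$ for $i\notin J$. Hence $f\ge L$ at such points, with equality at $(x^*,y^*)$. Since $\nabla L(x^*,y^*)=0$, primal stationarity follows. ∎

## 3 Explicit Smooth SQP

### 3.1 The Algorithm

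Given $u^k$ and $\mu_k>0$, abbreviate

$$
c^k=\nabla f(u^k),\quad g^k=g(u^k),\quad G_k=g'(u^k),\quad h^k=H_{\mu_k}(u^k),\quad V_k=H'_{\mu_k}(u^k).
$$

When discussing a single iteration we drop the index $k$ and write $\rho$ for the current penalty parameter $\rho_{k-1}$. The subproblem is

$$
\begin{array}{rl}
\displaystyle\min_{d,\xi}& c^Td+\tfrac12d^TWd+\rho\,e^T\xi\\[2pt]
\text{subject to}& g+Gd+\xi\ge0,\qquad h+Vd=0,\qquad \xi\ge0,
\end{array} \tag{5}
$$

and its KKT conditions are

$$
\begin{array}{ll}
c+Wd=G^T\lambda-V^T\nu, & h+Vd=0,\\[2pt]
0\le g+Gd+\xi\perp\lambda\ge0,\qquad & 0\le\xi\perp\rho e-\lambda\ge0.
\end{array} \tag{6}
$$

**Algorithm: Explicit Smooth SQP** [6]

**Step 0. (Initialization)** Choose $u^0$, positive numbers $\rho_{-1},\delta_1,\delta_2,\mu_0,\varepsilon_0$, and $\beta_\mu,\beta_\varepsilon,\sigma,\tau\in(0,1)$. Set $k=0$.

**Step 1. (Search direction)** Choose a symmetric positive definite $W_k$. Find a solution $(d^k,\xi^k)$ of (5) with multipliers $(\lambda^k,\nu^k)$. Put $r_k=\|(\lambda^k,\nu^k)\|_\infty$.

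**Step 2. (Penalty update)** Set

$$
\tilde\rho_k=\begin{cases}\rho_{k-1}&\text{if }r_k\le\rho_{k-1},\\ r_k+\delta_1&\text{otherwise,}\end{cases}
\qquad
\rho_k=\begin{cases}\tilde\rho_k&\text{if }\xi^k=0,\\ \tilde\rho_k+\delta_2&\text{otherwise.}\end{cases}
$$

**Step 3. (Line search)** Define

$$
\Theta_k(u)=f(u)+\rho_{k-1}\|g(u)^-\|_1+\tilde\rho_k\|H_{\mu_k}(u)\|_1 .
$$

Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ such that

$$
\Theta_k(u^k+td^k)-\Theta_k(u^k)\le-\sigma t\,(d^k)^TW_kd^k .
$$

**Step 4. (Update)** Set $u^{k+1}=u^k+t_kd^k$. If $\|d^k\|\le\varepsilon_k$, set $(\mu_{k+1},\varepsilon_{k+1})=(\beta_\mu\mu_k,\beta_\varepsilon\varepsilon_k)$; otherwise keep both values. Increase $k$ by one and return to Step 1.

The theorem concerns infinite runs, so we have omitted the stopping test. Including components of the multiplier $\rho e-\lambda$ in $r_k$ would not alter Step 2, since they lie in $[0,\rho]$.

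By (6), $\xi_i>0$ forces $\lambda_i=\rho$. Each iteration therefore satisfies one of two alternatives:

$$
\begin{array}{ll}
\text{either} & \rho_k=\tilde\rho_k=\rho_{k-1},\quad \xi^k=0,\quad r_k\le\rho_{k-1};\\[2pt]
\text{or} & \rho_k\ge\rho_{k-1}+\min\{\delta_1,\delta_2\},\quad r_k\ge\rho_{k-1}.
\end{array} \tag{7}
$$

### 3.2 An Identity for the QP Subproblem

We first check, by the usual $P_0$ argument, that Step 1 can be carried out.

**Lemma 3.1** *For $\mu>0$, the $(y,w)$-columns of $H'_\mu(u)$ form a nonsingular matrix. Consequently (5) has a unique solution, and multipliers satisfying (6) exist.*

**Proof.** A null vector $(v,\bar v)$ satisfies $\bar v=F'_yv$ and $p_iv_i+q_i\bar v_i=0$. By (A5), $v_i(F'_yv)_i<0$ whenever $v_i\ne0$. If $v\ne0$, the points $y$ and $y+tv$ thus violate the $P_0$ property for small $t>0$. So $v=\bar v=0$.

In particular, $h+Vd=0$ is solvable. Eliminating $\xi=(g+Gd)^-$ reduces (5) to minimizing a strongly convex function on this nonempty affine set. Multipliers exist because the constraints of (5) are linear. ∎

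**Lemma 3.2** *If (6) holds, then for every $z\in\Re^{n+2m}$,*

$$
(c+Wd)^T(z-d)=\rho\|\xi\|_1+\lambda^T(g+Gz)-\nu^T(h+Vz). \tag{8}
$$

**Proof.** Multiply the first equation of (6) by $z-d$. Then substitute $Vd=-h$ and

$$
-\lambda^TGd=\lambda^Tg+\lambda^T\xi=\lambda^Tg+\rho\|\xi\|_1 .\qquad ∎
$$

Let $P_k=(f,g,H_{\mu_k})$, and denote its linearization error along $d^k$ by

$$
E_k(t)=\|P_k(u^k+td^k)-P_k(u^k)-tP_k'(u^k)d^k\|_1 .
$$

**Lemma 3.3** *For $0\le t\le1$,*

$$
\Theta_k(u^k+td^k)-\Theta_k(u^k)\le-t\,(d^k)^TW_kd^k+\max\{1,\tilde\rho_k\}\,E_k(t). \tag{9}
$$

*In particular, the line search terminates.*

**Proof.** The constraints of (5) give

$$
(g+tGd)^-\le(1-t)g^-+t\xi,\qquad h+tVd=(1-t)h.
$$

Replacing $P_k$ by its linearization changes $\Theta_k(u^k+td^k)$ by at most the last term of (9). After this replacement, the left side of (9) is at most

$$
t\bigl(c^Td+\rho\|\xi\|_1-\rho\|g^-\|_1-\tilde\rho\|h\|_1\bigr)
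\le t\bigl(c^Td+\rho\|\xi\|_1+\lambda^Tg-\nu^Th\bigr)
=-t\,d^TWd .
$$

The inequality uses $0\le\lambda\le\rho e$ and $\|\nu\|_\infty\le\tilde\rho$. The equality is (8) with $z=0$.

Since $E_k(t)=o(t)$ and $\sigma<1$, all small $t$ pass the test in Step 3 when $d\ne0$. When $d=0$, the step $t=1$ passes. ∎

### 3.3 Global Convergence

The following conditions are those of [6], except that we leave the map $H$ in (B4) and (B5) to be specified.

**(B1)** There are $0<\alpha<\beta$ with $\alpha\|v\|^2\le v^TW_kv\le\beta\|v\|^2$ for all $k$ and $v$.

**(B2)** $\rho_k$ equals a constant $\rho_*$ for all large $k$.

**(B3)** The sequence $\{u^k\}$ is bounded.

**(B4)** At each accumulation point $u^*$ of $\{u^k\}$, every $V\in\partial H(u^*)$ has full row rank.

**(B5)** For each such $u^*$ and $V$, some $z$ satisfies $g(u^*)+g'(u^*)z>0$ and $H(u^*)+Vz=0$.

The sequence $\{\mu_k\}$ is positive and nonincreasing, so it has a limit $\mu_*\ge0$. Let $K=\{k:\|d^k\|\le\varepsilon_k\}$.

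**Theorem 3.4** *Assume (A1)–(A5) and (B1), and let $F$ be a $P_0$-function in $y$.*

*(i) If (B2) holds and $\{u^k\}$ has an accumulation point, then $\mu_k\to0$ and $\varepsilon_k\to0$.*

*(ii) If (B2) holds, then every accumulation point $u^*=(x^*,y^*,w^*)$ of $\{u^k\}_{k\in K}$ is a generalized stationary point of (2). If $(x^*,y^*)$ is also lower-level nondegenerate, then it is a classical KKT point of its branch program, and is piecewise and primal stationary for (1).*

*(iii) If (B3) holds, and (B4) and (B5) hold with $H=H_{\mu_*}$, then (B2) holds.*

**Proof.** Under (B2), the first alternative of (7) holds for all large $k$. So in (i) and (ii) the multipliers are bounded, and eventually $\xi^k=0$ and $\tilde\rho_k=\rho_{k-1}=\rho_*$.

(i) It suffices to show that $K$ is infinite. Suppose not. After discarding finitely many iterations, $\varepsilon_k=\varepsilon$, $P_k=P$ and $\Theta_k=\Theta$ are independent of $k$, and $\|d^k\|>\varepsilon$.

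Take a subsequence along which $u^k\to u^*$. Along it, $d^k$ is bounded by (B1) and the first equation of (6). As $P'$ is uniformly continuous on bounded sets, $E_k(t)/t\to0$ as $t\downarrow0$, uniformly along the subsequence. Hence a single step $\bar t=\tau^j$ satisfies

$$
\max\{1,\rho_*\}\,E_k(\bar t)\le(1-\sigma)\alpha\varepsilon^2\,\bar t
$$

for all these $k$. By (9), $\bar t$ passes the test in Step 3, so $t_k\ge\bar t$.

Thus the nonincreasing sequence $\{\Theta(u^k)\}$ drops by at least $\sigma\alpha\varepsilon^2\bar t$ infinitely often, and tends to $-\infty$. But a subsequence of it tends to $\Theta(u^*)$, a contradiction.

(ii) Here $K$ is infinite, so $\mu_k\to0$, $\varepsilon_k\to0$, and $d^k\to0$ along $K$. By Lemma 2.2, along some subsequence of $K$,

$$
u^k\to u^*,\qquad h^k\to H_0(u^*),\qquad V_k\to V\in\partial H_0(u^*),\qquad(\lambda^k,\nu^k)\to(\lambda,\nu).
$$

Since $W_kd^k\to0$ and eventually $\xi^k=0$, the limit of (6) gives (3). Proposition 2.3 gives the remaining claims.

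(iii) Suppose (B2) fails. Then the second alternative of (7) occurs infinitely often, and $r_k\ge\rho_{k-1}\to\infty$ along those indices. By (B3) and Lemma 2.2, we may pass to a subsequence of them along which

$$
u^k\to u^*,\qquad h^k\to H_{\mu_*}(u^*),\qquad V_k\to V\in\partial H_{\mu_*}(u^*).
$$

By (B4), the right inverses $R_k=V_k^T(V_kV_k^T)^{-1}$ exist for large $k$ and converge. Take $z$ from (B5) and put

$$
z^k=z-R_k(h^k+V_kz).
$$

Then $h^k+V_kz^k=0$ and $z^k\to z$. Consequently $g^k+G_kz^k\ge se$ for some $s>0$ and all large $k$. Identity (8) at $z^k$, together with (B1), yields

$$
0\le s\|\lambda^k\|_1\le(c^k+W_kd^k)^T(z^k-d^k)\le C(1+\|d^k\|)-\alpha\|d^k\|^2 \tag{10}
$$

with $C$ independent of $k$. This bounds $d^k$, and hence $\lambda^k$. By (6),

$$
\nu^k=R_k^T(G_k^T\lambda^k-c^k-W_kd^k)
$$

is bounded too. This contradicts $r_k\to\infty$. ∎

**Remarks.**

(i) Parts (i) and (ii) have exactly the hypotheses of [6, Theorem 6.4]. In particular, they need neither bounded iterates nor Lipschitz continuous derivatives.

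(ii) Part (iii) can be applied without knowing $\mu_*$. It is enough to have (B3), condition (B4) for $H_0$, and condition (B5) for every $H_\mu$ with $0\le\mu\le\mu_0$. For $\mu>0$, condition (B4) is automatic by Lemma 3.1.

## 4 The Constraint Qualification at $\mu=0$

In [6, Theorem 6.4(iii)], conditions (B4) and (B5) are imposed with $H=H_0$. To transfer them to the subproblems one needs $\mu_k\to0$. That limit is established only under (B2), which is the conclusion being sought. The following example shows that this gap cannot be closed.

**Example 4.1** Let $n=m=l=1$ and

$$
f=-2y,\qquad g=1-2y-x^2,\qquad F=y,\qquad \psi(a,b,c)=\sqrt{a^2+b^2+c^2}-a-b .
$$

Then $F$ is strongly monotone in $y$, and the feasible set of (1) is $[-1,1]\times\{0\}$. The function $\psi$ is the smoothed Fischer–Burmeister function of [6, Example 7.1]. Away from the origin its gradient is $(a,b,c)/\|(a,b,c)\|-(1,1,0)$. At the origin, $\partial\psi$ and $\partial\phi$ are the closed unit balls centered at $(-1,-1,0)$ and $(-1,-1)$. Assumptions (A1)–(A5) follow directly from these formulas.

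Run the algorithm with any $\beta_\mu,\beta_\varepsilon$ and with

$$
W_k=I,\quad u^0=(\tfrac16,1,1),\quad\mu_0=\sqrt2,\quad\rho_{-1}=6,\quad\varepsilon_0=\delta_1=\delta_2=1,\quad\tau=\tfrac12,\quad\sigma=\tfrac1{10}.
$$

We claim that, for all $k$,

$$
\rho_{k-1}=6\cdot2^k,\qquad u^k=\bigl((-1)^k/\rho_{k-1},\,1,\,1\bigr),\qquad\mu_k=\sqrt2,\qquad\varepsilon_k=1. \tag{11}
$$

This holds for $k=0$. Assume it for $k$, and write $x=x^k$, so that $\rho^2x^2=1$. The QP data are

$$
c=(0,-2,0),\quad g=-1-x^2,\quad G=\begin{pmatrix}-2x&-2&0\end{pmatrix},\quad h=0,\quad V=\begin{pmatrix}0&1&-1\\0&-\frac12&-\frac12\end{pmatrix}.
$$

Substitution shows that (6) is solved by

$$
d=(-2\rho x,0,0),\qquad\xi=1-4/\rho+1/\rho^2>0,\qquad\lambda=\rho,\qquad\nu=(1-\rho,\ 2\rho-2).
$$

The multipliers are unique, because $\xi>0$ and $V$ has full row rank. Thus $r_k=2\rho-2>\rho$, and Step 2 gives $\rho_k=2\rho$. Since $\|d\|=2>\varepsilon_k$, the parameters $\mu_k$ and $\varepsilon_k$ do not change.

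Along the search line, $f$ is constant, $H_{\mu_k}$ vanishes and $g$ is negative. Therefore

$$
\Theta_k(u^k+td)-\Theta_k(u^k)=\rho x^2\bigl((1-2\rho t)^2-1\bigr)=-4t(1-\rho t).
$$

The test in Step 3 reads $\rho t\le9/10$. Halving from $t=1$ gives $\rho t_k=3/4$, so $x^{k+1}=-x/2$. This proves (11).

Hence $u^k\to u^*=(0,1,1)$, and (B1) and (B3) hold. The map $H_0$ is smooth near $u^*$. With $\kappa=1/\sqrt2-1\neq0$,

$$
H_0(u^*)=(0,2\kappa),\qquad H_0'(u^*)=\begin{pmatrix}0&1&-1\\0&\kappa&\kappa\end{pmatrix}.
$$

This Jacobian has full row rank. The vector $z=(0,-1,-1)$ satisfies

$$
H_0(u^*)+H_0'(u^*)z=0,\qquad g(u^*)+g'(u^*)z=1>0 .
$$

So (B4) and (B5) hold with $H=H_0$. All hypotheses of [6, Theorem 6.4(iii)] are met, yet $\rho_k\to\infty$. ∎

The next result describes what those hypotheses do imply.

**Corollary 4.2** *Assume (A1)–(A5), (B1) and (B3). Let $F$ be a $P_0$-function in $y$, and let (B4) and (B5) hold with $H=H_0$.*

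*(i) Condition (B2) holds if and only if $\mu_k\to0$.*

*(ii) If $g$ does not depend on $y$, then (B2) holds.*

*(iii) If the run is generated with Step 4 modified so that $\mu_k$ and $\varepsilon_k$ are reduced whenever $\|d^k\|\le\varepsilon_k$ or $\rho_k>\rho_{k-1}$, then (B2) holds.*

**Proof.** (i) Combine parts (i) and (iii) of Theorem 3.4.

(ii) By Theorem 3.4(iii), it suffices to verify (B4) and (B5) for $H_\mu$ with $\mu>0$. Lemma 3.1 gives (B4). For (B5), take a vector $z$ supplied by (B5) for $H_0$ and keep its $x$-component. By Lemma 3.1, its other components can be chosen so that $H_\mu(u^*)+H_\mu'(u^*)z=0$. This leaves $g'(u^*)z$ unchanged.

(iii) The proof of Theorem 3.4(iii) uses nothing about the update of $\mu_k$ except that $0<\mu_k\to\mu_*$. It therefore applies to the modified method. If (B2) failed, the new rule would give $\mu_*=0$. Theorem 3.4(iii) would then give (B2), a contradiction. ∎

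**Remark.** Under (B2), a run of the modified method is eventually a run of the original one, so parts (i) and (ii) of Theorem 3.4 also apply to it. All three assertions of [6, Theorem 6.4] thus hold for the modified method with their printed hypotheses.

## 5 Concluding Remarks

Under the standing assumptions, the convergence theory of explicit smooth SQP reduces to two evaluations of identity (8). One gives the descent estimate (9), and the other gives the multiplier bound (10).

The second evaluation also shows which constraint qualification is relevant: it must concern the equations that the algorithm linearizes in the limit. With upper-level constraints involving $y$, these need not be the unsmoothed equations. Reducing $\mu$ whenever the penalty parameter grows removes this difficulty without any extra QP solve per iteration. We have not studied the numerical effect of that change.
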